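\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Equilibria of Transitory Queues]{Strong Approximations for Equilibria of Transitory Queueing Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

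\begin{abstract}
We study a transitory single-server queue whose customers choose when to arrive. They belong to finitely many classes with a common service time distribution, and each minimizes the expected wait plus a class-dependent cost of the arrival epoch. We prove that a symmetric equilibrium exists and that its aggregate arrival distribution and costs are unique. For service times with an exponential moment, we then compare this game with the game played on the diffusion approximation of the queue. With $N$ expected customers, the equilibrium costs differ by $O(\log N)$ service times in each of three settings: a single class; a Poisson population; and a binomial population in heavy traffic or overload, with nondecreasing costs of the arrival epoch and a random total load. The fluid approximation can err by order $\sqrt N$. As an application we identify the critical scaling function of the Glazer--Hassin game.
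\end{abstract}

\maketitle

\section{Introduction}

This paper proves strong approximation theorems for the Nash equilibria of transitory queueing models. A transitory queue serves a finite population over a single day \cite{HJW}. In the RS$(G,p)$ traffic model of Chakraborty and Honnappa \cite{CH}, each of $n$ potential customers turns up with probability $p$, at an epoch drawn from a distribution $G$. Those authors approximate the workload by a reflected Gaussian process, with error $O(n^{1/4}\sqrt{\log n})$, and propose the model as a basis for optimization and for games. They also let $G$ vary with the population size by $O(n^{-1/2})$, so that customers may respond to demand.

In \cite{CH} that response is an assumption. When customers choose their epochs, $G$ solves a fixed point problem, and an approximation of the queue for each $G$ need not approximate the fixed point. We ask whether it does, and how accurately. We measure time in mean service times, write $N$ for the expected number of other customers, and allow $K$ classes with different preferences but a common service time distribution. Our contributions are as follows.

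\begin{enumerate}
\item Theorem~\ref{thm:unique} shows that the traffic and the costs in a symmetric equilibrium are unique, for every $K$ and every service time distribution with finite mean.
\item Theorem~\ref{thm:main} shows, under an exponential moment condition, that the game played on the Gaussian process of \cite{CH} predicts the equilibrium costs to within $O(\log N)$. For one class, and for a Poisson population with any fixed number of classes, the bound is uniform over all preferences and loads. For several classes and fixed $p>0$ we assume heavy traffic or overload, nondecreasing costs of the arrival epoch, and a random total load. Under these assumptions the expected arrival counts are also accurate to $O(\log N)$ customers.
\item Theorem~\ref{thm:GH} applies this to the game of Glazer and Hassin \cite{GH}, in which only waiting is costly. When the total load is random, one scaling function gives the equilibrium wait at all loads. At critical load, an $n^{-1/2}$ perturbation of $G$, as assumed in \cite{CH}, arises from equilibrium, and we identify it.
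\end{enumerate}

\paragraph{\textbf{Commentary on main results.}}
A strong embedding makes each equilibrium of the diffusion game an approximate equilibrium of the queue. The main work is to show that two $\ep$-equilibria are within $O(\ep)$ of each other, with a constant that does not grow with $N$. We use two properties of the queue.

First, a job of size $V$ inserted at time $s$ delays an arrival at time $t\ge s$ by $(V-I(t)+I(s))^+$, where $I$ is the idle time. After symmetrization this is a positive definite kernel. Hence the expected wait is a monotone operator of the arrival distribution. This leads to uniqueness and, with a further argument, to stability in heavy traffic.

Second, for a reflected Gaussian random walk, the map from mean waits back to drifts has the gross substitutes property. This gives stability at every load for Poisson populations.

\paragraph{\textbf{Relation with prior analyses of arrival games.}}
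The subject began with \cite{GH} and is surveyed in \cite{HR}. For identical customers with exponential service, Juneja and Shimkin \cite{JS} proved uniqueness and convergence to the fluid equilibrium. Breinbjerg \cite{Br} treated uniqueness for identical customers with general service times. Heterogeneous preferences have been studied in fluid models \cite{Li,JJS,HJ,BBR}. Ravner and Sakuma \cite{RS} analyze a stochastic queue with heterogeneous beliefs about the service rate, a kind of heterogeneity that we do not cover. We know of no published uniqueness theorem for the stochastic game with several preference classes, and of no published diffusion approximation of the equilibrium with an error bound.

\paragraph{\textbf{Relation to other methods.}}
Monotonicity of the delay at a deterministic bottleneck goes back to Smith and Ghali \cite{SG}. Our sign computation for an inverse matrix is a nonstationary form of an argument of Kaluza \cite{Ka}, and it is used in the manner of the theory of $M$-functions \cite{Rh}. The embedding is deduced from the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT} and its multivariate form \cite{Za}; see \cite{Ho} for related approximations with centered weights.

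Section~\ref{sec:prelim} states the model and the results, and Section~\ref{sec:embed} supplies the embedding. Section~\ref{sec:kernel} represents differences of waiting times and proves existence and uniqueness. Sections~\ref{sec:heavy} and~\ref{sec:poisson} contain the stability estimates. Section~\ref{sec:final} deduces the approximation theorems, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and Main Results}\label{sec:prelim}

\subsection{A strategic model of queueing}
A single server opens at time $0$ and works at unit speed until everyone is served. Customers may arrive at any time in $\T=(-\infty,T]$, where $T>0$. Service is first-come-first-served, and ties are broken at random.

\begin{assumption}\label{as:pop}
There are $n+1\ge2$ potential customers. Each turns up independently with probability $p\in(0,1]$, so that a customer faces $M\sim\mathrm{Bin}(n,p)$ others, and we put $N=np$. We also allow a Poisson population, $M\sim\mathrm{Poisson}(N)$, and then put $p=0$. Service times are independent copies of a variable $V>0$ with $\E V=1$, independent of everything else.
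\end{assumption}

\begin{assumption}\label{as:pref}
Each customer independently belongs to class $k\in\{1,\dots,K\}$ with probability $\pi_k>0$. A class $k$ customer who arrives at $t$ pays the waiting time plus $h_k(t)$. Each $h_k:\T\to\R$ is locally Lipschitz, and $h_k(t)-t\to\infty$ as $t\to-\infty$.
\end{assumption}

These two assumptions are in force throughout. The Glazer--Hassin game has $K=1$ and $h_1=0$. The multiclass concert queueing game of \cite{JJS} has, after normalization, $h_k(t)=\gamma_kt$ with $0<\gamma_k<1$.

Suppose that class $k$ customers draw their epochs from a distribution function $G_k$. The traffic is then RS$(G,p)$ with $G=\sum_k\pi_kG_k$. We call $(G_k)$ an \emph{equilibrium} if each $G_k$ is carried by the epochs that minimize the expected cost of class $k$. Thus all equilibria in this paper are symmetric.

In equilibrium $G$ has no atom. Indeed, at an atom of size $a$ the expected wait exceeds its left limit by $Na/2$, so that epoch is optimal for nobody. The supports are also compact, because the wait at $t$ is at least $-t$. We therefore call a $K$-tuple of continuous distribution functions with compact support in $\T$ a \emph{profile}.

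Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put
\[
\cA(v)=\sum_{i\le M}V_i\mathbf 1_{\{U_i\le v\}},\qquad 0\le v\le1 .
\]
The work offered by the other customers up to time $t$ is $\cA(G(t))$. For a bounded path $a$ on $[0,1]$ with $a(0)=0$, define
\[
I[a,G](t)=\sup_{s\le t}\big(s-a(G(s))\big)^+,\qquad W[a,G](t)=a(G(t))-t+I[a,G](t).
\]
For $a=\cA$ these are the idle time, which is $1$-Lipschitz in $t$, and the wait of an arrival at $t$. The expected wait is
\begin{equation}\label{eq:w}
w_G(t)=NG(t)-t+\E\, I[\cA,G](t).
\end{equation}
Since $w_G$ is continuous, a profile is an equilibrium with costs $c_1,\dots,c_K$ exactly when
\begin{equation}\label{eq:eq}
w_G+h_k\ge c_k\ \text{ on }\T,\qquad w_G+h_k=c_k\ \text{ on }\supp G_k,\qquad 1\le k\le K.
\end{equation}

\begin{assumption}\label{as:mgf}
$\E e^{aV}<\infty$ for some $a>0$, and $N\ge2$.
\end{assumption}

Put $m=\E V^2\ge1$. Let $B^{\rm br}$ be a Brownian bridge and $\xi$ an independent standard normal variable, and set
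\begin{equation}\label{eq:X}
X(v)=\sqrt m\,B^{\rm br}(v)+\sqrt{m-p}\;\xi v,\qquad \cR(v)=Nv+\sqrt N X(v).
\end{equation}
The process $X$ has covariance $m(v\wedge v')-pvv'$, and $\cR\circ G$ has the law of the Gaussian offered load in \cite{CH}. We have $p<m$ unless $p=1$ and $V\equiv1$, that is, unless the total load is deterministic.

Define $\hat w_G$ by \eqref{eq:w} with $\cR$ in place of $\cA$. A \emph{diffusion equilibrium} is a profile that satisfies \eqref{eq:eq} with $\hat w$ in place of $w$.

\subsection{Strong approximations of equilibria}
We write $\|\cdot\|$ for the supremum norm. The letter $C$ denotes constants that depend only on the law of $V$.

\begin{theorem}\label{thm:unique}
An equilibrium exists. All equilibria have the same aggregate distribution $G$ and the same costs $c_1,\dots,c_K$. If $m<\infty$, a diffusion equilibrium also exists.
\end{theorem}

The individual $G_k$ need not be unique, since two classes may have the same preferences. Our main result is the following.

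\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:mgf} hold. Let $(G_k)$ be an equilibrium with costs $c_k$, and let $(\hat G_k)$ be any diffusion equilibrium, with costs $\hat c_k$.
\begin{enumerate}
\item[(a)] If $K=1$, then $|c_1-\hat c_1|\le C\log N$.
\item[(b)] For every $K$,
\[
\max_k|c_k-\hat c_k|+\|w_G-\hat w_{\hat G}\|\le CK\big(\log N+p\sqrt N\big).
\]
In particular, the bound is $CK\log N$ for a Poisson population.
\item[(c)] Suppose that $p<m$, that every $h_k$ is nondecreasing, and that $T\le N+\beta_0\sqrt N$ for some $\beta_0\ge0$. Then
\[
\max_k|c_k-\hat c_k|+\|w_G-\hat w_{\hat G}\|+N\|G-\hat G\|\le C'\log N,
\]
where $C'$ depends only on $K$, $\beta_0$, $p$ and the law of $V$.
\end{enumerate}
\end{theorem}

For the concert queueing game the restriction on $T$ in (c) can be dropped; see Remark~\ref{rem:concert}. The theorem also extends to several servers, which need not be identical.

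\begin{corollary}\label{cor:multi}
Let Assumption~\ref{as:mgf} hold. Replace the server by $s$ first-come-first-served, non-idling servers that open at $0$ and whose speeds sum to one. Suppose that a profile satisfies \eqref{eq:eq} for the expected wait in this system. Then Theorem~\ref{thm:main} holds for this profile and this expected wait, with constants that also depend on $s$.
\end{corollary}

In the Glazer--Hassin game the diffusion equilibrium reduces to an equation in which $N$ does not appear.

\begin{theorem}\label{thm:GH}
Let Assumption~\ref{as:mgf} hold and let $p<m$. For each $\beta\in\R$ there is exactly one pair $(\omega_\beta,\ell_\beta)\in(0,\infty)\times C[0,1]$ that solves
\begin{equation}\label{eq:GH}
\ell(v)=\E\sup_{y\le v}\big(\ell(y)-\omega-X(y)\big)^+\quad(0\le v\le1),\qquad \ell(1)-\omega=\beta .
\end{equation}
Let $K=1$, $h_1=0$ and $\beta=(T-N)/\sqrt N$. For every $T>0$, the equilibrium wait satisfies
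\[
|c_1-\omega_\beta\sqrt N|\le C\log N .
\]
Let $\hat G$ have quantile function $v\mapsto Nv+\sqrt N(\ell_\beta(v)-\omega_\beta)$. If $\beta\le\beta_0$, then $\|G-\hat G\|\le C'N^{-1}\log N$, with $C'$ as in Theorem~\ref{thm:main}(c).
\end{theorem}

\begin{remark}
At $T=N$ the fluid model predicts no waiting, whereas the equilibrium wait is $\omega_0\sqrt N+O(\log N)$ with $\omega_0>0$. For fixed $\beta$, $p$ and $x\in[0,1)$, the theorem also gives
\[
G(Nx)=x+N^{-1/2}\big(\omega_\beta-\ell_\beta(x)\big)+o(N^{-1/2}).
\]
\end{remark}

\section{A Strong Embedding for the Offered Load}\label{sec:embed}

We use the following form of the KMT theorem.

\begin{theorem}[\cite{KMT,Za}]\label{thm:KMT}
Let $L$ be a centered L\'evy process in $\R^d$ such that $|L(1)|$ has an exponential moment. There is a constant $c$, depending on the law of $L$, with the following property. For every $x\ge2$, $L$ can be coupled with a Brownian motion $B$ of the same covariance so that
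\[
\bp\Big(\sup_{y\le x}|L(y)-B(y)|>c\log x+z\Big)\le ce^{-z/c},\qquad z\ge0 .
\]
\end{theorem}

The references treat integer times. The form above follows because oscillations over unit intervals have exponential tails.

\begin{proposition}\label{prop:embed}
Under Assumption~\ref{as:mgf} there is a coupling with $\E\|\cA-\cR\|\le C\log N$. Consequently $\|w_G-\hat w_G\|\le C\log N$ for every profile.
\end{proposition}

\begin{proof}
\emph{Step 1: a fixed population.} Let $M=j\ge2$. Take a unit Poisson process $\Pi$ with $(j+1)$st point $\tau$, and put $S(x)=\sum_{i\le\Pi(x)}V_i$. We may set $\cA(v)=S(v\tau)$ for $v<1$.

The L\'evy process $(\Pi(x)-x,\,S(x)-\Pi(x))$ is centered, with covariance $\mathrm{diag}(1,m-1)$. Theorem~\ref{thm:KMT} gives independent standard Brownian motions $B_1,B_2$ such that, with $Y_1(x)=x+B_1(x)$,
\[
|\Pi-Y_1|+|S-Y_1-\sqrt{m-1}\,B_2|\le C\log j\quad\text{on }[0,2j],
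\]
outside an event of probability $Cj^{-2}$.

Let $\lambda$ be the last time at which $Y_1=j$. Given $\lambda$, the process $Y_1$ on $[0,\lambda]$ is a Brownian bridge from $0$ to $j$. To see this, apply the strong Markov property to the Brownian motion $x\mapsto xY_1(1/x)$ at time $1/\lambda$, when it first meets the line $x\mapsto jx$. Hence
\[
Y_1(v\lambda)+\sqrt{m-1}\,B_2(v\lambda)=jv+\sqrt\lambda\,X_1(v),
\]
where $X_1$ is independent of $\lambda$ and is centered Gaussian with covariance $m(v\wedge v')-vv'$.

Outside a further event of probability $Cj^{-2}$, we have $\lambda,\tau\le2j$ and
\[
|B_i(x)-B_i(y)|\le\tfrac12|x-y|+C\log j\qquad(x,y\le2j,\ i=1,2).
\]
Since $|Y_1(\tau)-Y_1(\lambda)|\le C\log j$, it follows that $|\tau-\lambda|\le C\log j$. Therefore $|\cA(v)-jv-\sqrt\lambda X_1(v)|\le C\log j$ for all $v$.

The suprema involved have $L^2$ norm $O(j)$, so the exceptional events contribute $O(1)$ to the expected error. Also $\E|\sqrt\lambda-\sqrt j|\le\E|\lambda-j|/\sqrt j\le C$. Thus
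\[
\E\sup_v|\cA(v)-jv-\sqrt j\,X_1(v)|\le C\log(j+2).
\]
For $j\le1$ this holds under any coupling.

\emph{Step 2: a random population.} Use Step 1 conditionally on $M$. Then $X_1$ is independent of $M$, and $\E|\sqrt M-\sqrt N|\le1$.

A sum of independent centered variables $\zeta_i$ is within $L^1$-Wasserstein distance $\sum\E|\zeta_i|^3/\sum\E\zeta_i^2$ of the normal law with the same variance \cite[Chapter 4]{CGS}. So there is a standard normal $\xi_1$, independent of $X_1$, with $\E|M-N-\sqrt{N(1-p)}\,\xi_1|\le1$. The Poisson case follows by taking limits. The process $X_1(v)+\sqrt{1-p}\,\xi_1v$ has the law of $X$, which proves the first claim. The second follows because $I[a,G]$ is $1$-Lipschitz in $a$.
\end{proof}

\section{Control of Waiting Time Differences}\label{sec:kernel}

\subsection{A random partition}
Fix two profiles with aggregates $G$ and $G'$. From now on we write
\[
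D_k=N\pi_k(G_k-G_k'),\qquad D=\sum_kD_k,\qquad u=w_G-w_{G'} .
\]
Let $M^*$ be $\mathrm{Bin}(n-1,p)$, or Poisson$(N)$ if $p=0$. Draw $r$ uniformly from $[0,1]$. Let $I^*$ be the idle time of a queue with $M^*$ customers whose epochs have distribution $G^r=rG+(1-r)G'$.

Independently, let $V^*$ have the size-biased law of $V$ and let $\Theta$ be uniform on $[0,1)$. The level sets of
\[
t\mapsto\lfloor\Theta+I^*(t)/V^*\rfloor
\]
partition $\T$ into finitely many intervals, which we call \emph{cells}. Write $s\sim t$ if $s$ and $t$ lie in the same cell. Since $\E V=1$,
\begin{equation}\label{eq:same}
\bp(s\sim t)=\E\big(V-|I^*(t)-I^*(s)|\big)^+\ge1-|t-s| ,
\end{equation}
where $V$ is independent of $I^*$. Let $g_t\ge-\infty$ be the left endpoint of the cell of $t$.

Let $\cV$ be the space of continuous functions of bounded variation on $\T$ that vanish near $-\infty$. For $F\in\cV$, write $F(J)$ for its increment over an interval $J$, and $|dF|$ for its variation measure. Define
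\begin{equation}\label{eq:L}
\cL F(t)=\E[F(t)-F(g_t)],\qquad \cE(F)=\tfrac12\E\sum_{\text{cells }J}F(J)^2,\qquad \delta=\bp(I^*(T)=0).
\end{equation}

\begin{lemma}\label{lem:rep}
We have $u=\cL D$.
\end{lemma}

\begin{proof}
Insert a job of size $V$ at time $s\le t$ into a queue with idle time $I$. The idle time at $t$ becomes $\max(I(s),I(t)-V)$. The wait at $t$ therefore increases by $(V-I(t)+I(s))^+$. A job inserted after $t$ has no effect.

Given $M=j$, the expected wait under $G^r$ is an integral against the $j$-fold product of $G^r$. Differentiation in $r$ replaces one of the $j$ factors by $G-G'$. This signed measure has total mass zero, so we may subtract the wait in the absence of the corresponding customer. Now $j\bp(M=j)=N\bp(M^*=j-1)$. Summing over $j$, integrating over $r$ and using \eqref{eq:same}, we obtain
\[
u(t)=\int_{-\infty}^t\bp(s\sim t)\,dD(s)=\cL D(t).\qedhere
\]
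\end{proof}

\begin{lemma}\label{lem:L}
Let $F\in\cV$.
\begin{enumerate}
\item[(i)] $\int\cL F\,dF=\cE(F)$.
\item[(ii)] If $F(t)=\sup_{s\le t}F(s)$, then $\cL F(t)\ge\delta F(t)\ge0$.
\item[(iii)] $\cL F$ is continuous, $|\cL F(t)|\le2\sup_{s\le t}|F(s)|$, and $|\cL F(t)-F(t)|\le\int_{-\infty}^t|F(s)|\,ds$.
\item[(iv)] For disjoint intervals $(s_j,t_j]$,
\[
\sum_j\Big[\big(|\cL F(t_j)-\cL F(s_j)|-|dF|(s_j,t_j]\big)^+\Big]^2\le2\cE(F).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On a cell $J$ we have $\int_J(F(t)-F(g_t))\,dF(t)=F(J)^2/2$, which gives (i). In (ii), the variable $F(t)-F(g_t)$ is nonnegative, and it equals $F(t)$ when $I^*(T)=0$.

If $g_t\in(a,b]$, then $a\not\sim b$. By \eqref{eq:same}, the law of $g_t$ on $\R$ thus has density at most one. This and the definition of $\cL$ give the bounds in (iii).

Let $s<t$, and let $J_s$ be the cell of $s$, with right endpoint $d$. The difference $[F(t)-F(g_t)]-[F(s)-F(g_s)]$ equals $F(t)-F(s)$ if $s\sim t$. Otherwise it equals
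\[
[F(t)-F(g_t)]+[F(d)-F(s)]-F(J_s),\qquad s<d\le g_t\le t .
\]
Hence
\[
|\cL F(t)-\cL F(s)|\le|dF|(s,t]+\E\big[|F(J_s)|\,;\,s\not\sim t\big].
\]
With \eqref{eq:same}, this proves continuity. The cells $J_{s_j}$ with $s_j\not\sim t_j$ are distinct, because their right endpoints lie in disjoint intervals. Jensen's inequality now gives (iv).
\end{proof}

\subsection{Existence and uniqueness}
\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\emph{Step 1: uniqueness.} Take two equilibria and put $a_k=c_k-c_k'$. By \eqref{eq:eq}, $u\le a_k$ on $\supp G_k$ and $u\ge a_k$ on $\supp G_k'$. Since $D_k(T)=0$, Lemmas~\ref{lem:rep} and~\ref{lem:L}(i) give
\[
0\le\cE(D)=\sum_k\int(u-a_k)\,dD_k=-\sum_kN\pi_k\int|u-a_k|\,d(G_k+G_k')\le0 .
\]
So $\cE(D)=0$, and $|dD|$ is carried by the set where $u\in\{a_1,\dots,a_K\}$.

If $u$ were not constant, there would be an interval $[s,t]$ on which it avoids these values and for which $u(s)\ne u(t)$. This contradicts Lemma~\ref{lem:L}(iv). As $u$ vanishes near $-\infty$, we get $u=0$, so the costs agree. Lemma~\ref{lem:L}(iii) and Gronwall's inequality then give $D=0$.

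\emph{Step 2: existence.} We use three properties shared by $w$ and $\hat w$. First, $-t\le w_G(t)\le C_0-t$, with $C_0$ independent of $G$. Second, since $I$ is nondecreasing,
\begin{equation}\label{eq:incr}
w_G(t)-w_G(s)\ge N(G(t)-G(s))-(t-s),\qquad s\le t .
\end{equation}
Third, $w_G$ is continuous and depends continuously on $G$ in the supremum norm. For $w$ this follows from $\|u\|\le2\|D\|$. For $\hat w$ it follows from the continuity of $\cR$ and dominated convergence.

Choose $R>1$ so that
\[
h_k(t)-t>\max_{T-1\le s\le T}\big(C_0-s+h_k(s)\big)\qquad\text{for all $t\le-R$ and all $k$.}
\]
Choose $L\ge2$ so that, for every $k$, $N\pi_kL-1$ exceeds the Lipschitz constant of $h_k$ on $[-R,T]$. The profiles on $[-R,T]$ with densities at most $L$ form a convex compact subset of $C([-R,T])^K$. Map each such profile to the set of minimizers $(H_k)$ of $\sum_k\int(w_G+h_k)\,dH_k$ in this subset. This correspondence has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $(G_k)$.

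Put $f_k=w_G+h_k$ and $c_k=\max_{\supp G_k}f_k$. By minimality, $G_k$ has density $L$ almost everywhere on $\{f_k<c_k\}\cap[-R,T]$. This set cannot contain $[T-1,T]$, so $f_k>c_k$ on $(-\infty,-R]$. Suppose that $f_k(t)<c_k$, and let $s$ be the last time before $t$ with $f_k(s)\ge c_k$. Then $G_k$ has density $L$ on $(s,t)$, and \eqref{eq:incr} gives $f_k(t)>f_k(s)$, a contradiction. Hence \eqref{eq:eq} holds.
\end{proof}

\section{Stability for One Class and in Heavy Traffic}\label{sec:heavy}

Let $\ep>0$. We call a profile an \emph{$\ep$-equilibrium} with costs $c_k$ if, for every $k$,
\[
w_G+h_k\ge c_k-\ep\ \text{ on }\T,\qquad w_G+h_k\le c_k+\ep\ \text{ on }\supp G_k .
\]
In this section and the next, $(G_k)$ and $(G_k')$ are $\ep$-equilibria and $a_k=c_k-c_k'$. Then
\begin{equation}\label{eq:sign}
u\le a_k+2\ep\ \text{ on }\supp G_k,\qquad u\ge a_k-2\ep\ \text{ on }\supp G_k' .
\end{equation}
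In particular,
\begin{equation}\label{eq:ak}
|a_k|\le\|u\|+2\ep .
\end{equation}

\begin{proposition}\label{prop:one}
If $K=1$, then $|a_1|\le2\ep$.
\end{proposition}

\begin{proof}
The function $D$ attains its maximum at some $t\in\supp G$. If the maximum is positive, take the first maximizer. If it is zero, take $t=\max\supp G$. Lemma~\ref{lem:L}(ii) and \eqref{eq:sign} give $0\le u(t)\le a_1+2\ep$. Now exchange the two profiles.
\end{proof}

For several classes, the computation in the uniqueness proof gives only $\cE(D)=O(N\ep)$. That bound carries no information below the scale $\sqrt N$. We avoid the loss by first correcting $D$ so that the sign conditions hold exactly.

\begin{proposition}\label{prop:delta}
Suppose that the number $\delta$ in \eqref{eq:L} is positive. Then each of $\max_k|a_k|$, $\|u\|$ and $\|D\|$ is at most $(401/\delta)^{K+1}\ep$.
\end{proposition}

\begin{proof}
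\emph{Step 1: separating the levels.} Start with $b_k=a_k$ and $\eta=2\ep$, and write $\mathcal B=\{0,b_1,\dots,b_K\}$. Suppose that two distinct points of $\mathcal B$ are closer than $400\eta/\delta$. Move a nonzero one onto the other, changing all $b_k$ that take that value, and multiply $\eta$ by $401/\delta$. This can happen at most $K$ times.

At the end, $\eta\le2\ep(401/\delta)^K$ and $|a_k-b_k|+2\ep\le\eta$. Distinct points of $\mathcal B$ are at least $\gamma:=400\eta/\delta$ apart. By \eqref{eq:sign},
\begin{equation}\label{eq:sign2}
u\le b_k+\eta\ \text{ on }\supp G_k,\qquad u\ge b_k-\eta\ \text{ on }\supp G_k' .
\end{equation}
We will show that $\mathcal B=\{0\}$.

\emph{Step 2: the correction.} Take a Hahn decomposition of $dD_k$. Let $e_k=-2\eta$ on the positive set and $e_k=2\eta$ on the negative set. By \eqref{eq:sign2},
\[
d\nu_k=\frac{dD_k}{b_k-u-e_k}
\]
is a finite nonnegative measure. It is atomless and has compact support. Define $\tilde D_k\in\cV$ by the linear Volterra system
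\[
d\tilde D_k=(b_k-\tilde u)\,d\nu_k,\qquad \tilde D=\sum_k\tilde D_k,\qquad\tilde u=\cL\tilde D .
\]
By Lemma~\ref{lem:L}(iii), Picard iteration solves this system. Put $F_k=\tilde D_k-D_k$ and $F=\sum_kF_k$. Then $dF_k=(e_k-\cL F)\,d\nu_k$.

Suppose that $\max F>2\eta/\delta$, and let $t$ be the first maximizer. By Lemma~\ref{lem:L}(ii) and continuity, $\cL F>2\eta$ near $t$. So $F$ is nonincreasing just before $t$, which is impossible. The same argument applies to $-F$. Hence
\begin{equation}\label{eq:F}
\|F\|\le2\eta/\delta,\qquad\|\tilde u-u\|\le4\eta/\delta,\qquad|dF_k|\le(6\eta/\delta)\,d\nu_k .
\end{equation}
By Lemma~\ref{lem:L}(i) and $D_k(T)=0$,
\begin{equation}\label{eq:Q}
Q:=\cE(\tilde D)+\sum_k\int(\tilde u-b_k)^2\,d\nu_k=\sum_kb_k\tilde D_k(T)=\sum_kb_kF_k(T).
\end{equation}

\emph{Step 3: counting crossings.} Define a step function $\chi:\T\to\mathcal B$ as follows. It starts at $0$. From a value $b$, it jumps to an adjacent point $b'$ of $\mathcal B$ when $\tilde u$ first reaches $b+\frac23(b'-b)$. Since $\tilde u$ is uniformly continuous, there are finitely many jumps. Call their sizes $\gamma_j$, so that $\gamma_j\ge\gamma$. By construction,
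\begin{equation}\label{eq:chi}
|\tilde u(t)-b|\ge\tfrac13|\chi(t)-b|\qquad(t\in\T,\ b\in\mathcal B).
\end{equation}

Before the $j$th jump, and after the previous one, $\tilde u$ crosses the middle third of the corresponding gap of $\mathcal B$. Choose a time interval $(s_j,t_j]$ during which it makes this crossing without leaving that third. These intervals are disjoint. On the $j$th one, $|\tilde u-b_k|\ge\gamma_j/3$ for all $k$, so
\[
|d\tilde D|(s_j,t_j]\le\frac{3Q_j}{\gamma_j},\qquad\text{where }Q_j=\sum_k\int_{(s_j,t_j]}(\tilde u-b_k)^2\,d\nu_k .
\]
If $|d\tilde D|(s_j,t_j]\ge\gamma_j/6$, then $Q_j\ge\gamma_j^2/18$. Otherwise the $j$th term in Lemma~\ref{lem:L}(iv), applied to $\tilde D$, is at least $\gamma_j^2/36$. Therefore
\begin{equation}\label{eq:cross}
\gamma\sum_j\gamma_j\le\sum_j\gamma_j^2\le18\sum_jQ_j+72\,\cE(\tilde D)\le72\,Q .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:Q},
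\[
Q=\int\chi\,dF+\sum_k\int(b_k-\chi)\,dF_k .
\]
Summation by parts bounds the first term by $2\|F\|\sum_j\gamma_j$. In the second, $|b_k-\chi|$ is either zero or at least $\gamma$, so \eqref{eq:chi} gives $|b_k-\chi|\le9(\tilde u-b_k)^2/\gamma$. Using \eqref{eq:F} and \eqref{eq:cross}, we obtain
\[
Q\le\frac{(288+54)\eta}{\delta\gamma}\,Q=\frac{342}{400}\,Q .
\]
Thus $Q=0$, and $\chi\equiv0$ by \eqref{eq:cross}.

If some $b_k$ were positive, we would have $\tilde u\le\frac23b_k\le b_k-\gamma/3$ everywhere. Then $u<b_k-\eta$ by \eqref{eq:F}, contradicting \eqref{eq:sign2}. Negative $b_k$ are excluded in the same way. So $\mathcal B=\{0\}$ and $|a_k|\le\eta$.

Finally, if $\max D>0$, the first maximizer $t$ lies in some $\supp G_k$. Lemma~\ref{lem:L}(ii) and \eqref{eq:sign2} give $\delta D(t)\le u(t)\le\eta$. Treating $-D$ likewise, we get $\|D\|\le\eta/\delta$ and $\|u\|\le2\eta/\delta$.
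\end{proof}

In heavy traffic, competition between customers keeps $\delta$ away from zero.

\begin{lemma}\label{lem:idle}
Assume the hypotheses of Theorem~\ref{thm:main}(c), and let $\ep=A\log N$. There are $\delta_0>0$ and $N_0$, depending only on $A$, $\beta_0$, $p$ and the law of $V$, such that $\delta\ge\delta_0$ whenever $N\ge N_0$.
\end{lemma}

\begin{proof}
In this proof $N$ is large, and all constants have the dependence stated in the lemma. Write $w=w_G$ and $I=I[\cA,G]$. We first note that
\begin{equation}\label{eq:mono}
w(t)\le w(s)+2\ep,\qquad s\le t\le T .
\end{equation}
For $t\in\supp G_k$ this holds because $h_k$ is nondecreasing. It extends to all $t$ because $w$ is nonincreasing on intervals where $G$ is constant.

Put $\bar I(t)=\sup_{s\le t}(s-NG(s))^+$. Jensen's inequality, Proposition~\ref{prop:embed} and \eqref{eq:X} give
\begin{equation}\label{eq:rho}
0\le\E I(t)-\bar I(t)\le\rho(G(t)),\qquad\rho(v):=C\big(\sqrt{Nv}+\log N\big).
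\end{equation}
If $\bar I(T)>0$ and the supremum is attained at $s$, then $w(s)\le\rho(1)$. By \eqref{eq:mono},
\begin{equation}\label{eq:idle1}
\bar I(T)\le\E I(T)=w(T)+T-N\le\rho(1)+2\ep+\beta_0\sqrt N\le A_1\sqrt N .
\end{equation}

Next, there is $\alpha>0$ such that $w(s)\ge2\alpha\sqrt N$ whenever $G(s)\le\frac12$. To prove this we may assume that $w(s)\le\sqrt N$. We have
\[
w(T)\ge\E\big(\cA(1)-\cA(G(s))-(T-s)\big)^+ .
\]
Replacing $\cA$ by $\cR$ changes the right side by at most $C\log N$. The variable in parentheses is then Gaussian, with variance at least $N(m-p)/2$. Its mean is at least $-(\beta_0+1)\sqrt N$, because $NG(s)-s\le w(s)$. So $w(T)$ is at least a positive constant times $\sqrt N$, and the claim follows from \eqref{eq:mono}.

Choose a constant $v_0\in(0,\frac12]$ with $\rho(v_0)<\alpha\sqrt N$. Then $NG(t)-t\ge\alpha\sqrt N$ whenever $G(t)\le v_0$. Otherwise, consider the first time $s$ with $NG(s)-s=\alpha\sqrt N$. There $G(s)\le v_0$ and $\bar I(s)=0$, so \eqref{eq:rho} would give $w(s)<2\alpha\sqrt N$.

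Combining this with \eqref{eq:idle1}, and setting $A_2=(A_1+\alpha)/v_0$, we find that
\[
t\le NG(t)+\sqrt N\big(A_2G(t)-\alpha\big),\qquad t\in\T .
\]
The same holds for $G'$, and hence for every $G^r$. Let $\cA^*$ be defined as $\cA$, with $M^*$ in place of $M$. Then $I^*(T)=0$ if $\cA^*(v)\ge Nv+\sqrt N(A_2v-\alpha)$ for all $v$. We can couple so that $\E\|\cA-\cA^*\|\le1$. Proposition~\ref{prop:embed} and Markov's inequality give
\[
\delta\ge\bp\big(X(v)\ge A_2v-\alpha/2\text{ for all }v\big)-\frac{C\log N}{\alpha\sqrt N}.
\]
By \eqref{eq:X}, the probability on the right is at least $\bp(\sqrt m\|B^{\rm br}\|\le\alpha/2)\,\bp(\sqrt{m-p}\,\xi\ge A_2)$, which is positive.
\end{proof}

\section{Stability for Poisson Populations}\label{sec:poisson}

Outside heavy traffic $\delta$ can be exponentially small, and we need a different argument. We first replace the queue by a model whose noise does not depend on $G$. Let $Y(t)=t-\sqrt m\,B(t)$, where $B$ is a standard Brownian motion, and put
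\[
\psi_G(t)=\E\sup_{s\le t}\big\{N(G(t)-G(s))-Y(t^+)+Y(s^+)\big\}.
\]

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{as:mgf}, for every profile and every $t\in\T$,
\[
|w_G(t)-(-t)^+-\psi_G(t)|\le C(\log N+p\sqrt N).
\]
\end{lemma}

\begin{proof}
For $t\le0$ the left side vanishes. For $t>0$,
\[
W[\cA,G](t)=\sup_{s\le t}\{\cA(G(t))-\cA(G(s))-(t-s^+)\}.
\]
By Proposition~\ref{prop:embed} and \eqref{eq:X}, we may replace $\cA(v)$ by $Nv+\sqrt m\,B(Nv)$, at an expected cost of $C(\log N+p\sqrt N)$. Let
\[
\Gamma=\{(N(G(t)-G(s)),\,t-s^+):s\le t\}\subset[0,N]\times[0,\infty).
\]
After time reversal, the expectation becomes $\E\sup_{(x,r)\in\Gamma}(x+\sqrt m\,B(x)-r)$.

The passage times $Z(x)=\inf\{y:Y(y)>x\}$ form a subordinator with mean $x$, variance $mx$ and an exponential moment. By Theorem~\ref{thm:KMT}, the last expectation is within $C\log N$ of $\E\Phi$, where $\Phi=\sup_\Gamma(Z(x)-r)$. Time reversal also gives $\psi_G(t)=\E H$, where $H=\sup_\Gamma(x-Y(r))$. Both variables are nonnegative, since $(0,0)\in\Gamma$. It remains to compare their means.

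For $a\ge0$ put $H_a=\sup_\Gamma(x-Y(a+r)+Y(a))$. This variable has the law of $H$ and is independent of $Y(a)$. We use the occupation formula
\[
\int_0^\infty\bp(Y(a)\le z)\,da=z+m/2,\qquad z\ge0 .
\]
If $\Phi>a$, then $Z(x)>a+r$ for some $(x,r)\in\Gamma$. Hence $Y(a+r)\le x$, and so $Y(a)\le H_a$. Integrating over $a$ gives $\E\Phi\le\E H+m/2$.

For the converse, let $\Delta=\sup\{x-Y(y):0\le x\le N,\ y\ge Z(x)\}$. The strong Markov property at $Z(0),Z(1),\dots$ gives
\[
\bp(\Delta>L)\le(N+1)e^{-2(L-1)/m}.
\]
Let $\lambda$ be the last time at which $Y\le N$, so that $\E\lambda^2\le CN^2$. If $Y(a)<H_a-L$, then $Y(a+r)<x-L$ for some $(x,r)\in\Gamma$. This forces $a\le\lambda$. If also $\Delta\le L$, it forces $a+r<Z(x)$, and hence $\Phi>a$. Integrating over $a$,
\[
\E H-L\le\E\Phi+\E[\lambda\,;\,\Delta>L].
\]
Taking $L=C\log N$ makes the last term at most one.
\end{proof}

Let $\xi_1,\dots,\xi_q$ be independent centered normal variables with positive variances. For $d\in\R^q$ define
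\[
y_0=0,\qquad y_j=y_{j-1}^++d_j+\xi_j,\qquad\phi_j(d)=\E y_j^+ .
\]
The next lemma is the gross substitutes property. It says that the slots in which the mean wait has risen most have received more input in total.

\begin{lemma}\label{lem:GS}
Let $z=\phi(d)-\phi(d')$, let $\theta>0$, and suppose that $S=\{j:z_j>\theta\}$ is nonempty. Then $\sum_{j\in S}(d_j-d_j')>0$.
\end{lemma}

\begin{proof}
The function $\phi_j$ depends only on $d_1,\dots,d_j$, and it increases strictly from $0$ to $\infty$ in $d_j$. The Jacobian $P$ of $\phi$ is lower triangular and continuous in $d$, with
\[
P_{ij}=\bp(y_j>0,\dots,y_i>0)>0,\qquad j\le i .
\]
So $\phi$ is a $C^1$ diffeomorphism from $\R^q$ onto the convex set $(0,\infty)^q$.

\emph{Step 1: a correlation inequality.} The joint density of $(y_j)$ is log-supermodular, because the only interaction terms in its logarithm are positive multiples of $y_jy_{j-1}^+$. It remains so after conditioning on $\{y_l>0\text{ for }j<l<i\}$. Under a log-supermodular density, increasing events are nonnegatively correlated; this is the FKG inequality in the form given in \cite{KR}. Applying it to $\{y_j>0\}$ and $\{y_i>0\}$ gives
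\[
P_{ij}P_{i-1,j+1}\ge P_{i,j+1}P_{i-1,j},\qquad j+2\le i .
\]
Thus the ratios $\rho_{ij}=P_{ij}/P_{i-1,j}\in(0,1)$, defined for $j<i$, are nonincreasing in $j$.

\emph{Step 2: signs of the inverse.} If $Px=f$ and $j<i$, then
\[
P_{ii}x_i=f_i-\rho_{ij}f_{i-1}+\sum_{l<i}(\rho_{ij}-\rho_{il})P_{i-1,l}\,x_l .
\]
Take $f=(1,\dots,1)$ and $j=1$. Induction on $i$ gives $x_i>0$, so $P^{-1}$ has positive row sums. Next take $f$ to be the $j$th unit vector. Then $x_l=0$ for $l<j$, and induction gives $x_i\le0$ for $i>j$. So the off-diagonal entries of $P^{-1}$ are nonpositive. The reversed transpose $(P_{q+1-j,\,q+1-i})_{i,j}$ also satisfies the conclusions of Step 1. Hence $P^{-1}$ has positive column sums as well.

\emph{Step 3: integration.} We have $d-d'=\Lambda z$, where $\Lambda$ is the average of the Jacobian of $\phi^{-1}$ along the segment from $\phi(d')$ to $\phi(d)$. The matrix $\Lambda$ inherits the three sign properties of Step 2. Write
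\[
\sum_{i\in S}(\Lambda z)_i=\theta\sum_{i\in S}\sum_j\Lambda_{ij}+\sum_j(z_j-\theta)\sum_{i\in S}\Lambda_{ij}.
\]
The first term is positive. In the second, both factors are nonpositive if $j\notin S$, and both are positive if $j\in S$.
\end{proof}

\begin{proposition}\label{prop:poisson}
Under Assumption~\ref{as:mgf}, $\|u\|\le CK(\ep+\log N+p\sqrt N)$.
\end{proposition}

\begin{proof}
Take an equally spaced grid $t_0<\dots<t_q=T$, with $t_0<0$ to the left of all the supports. Put
\[
d_j=N(G(t_j)-G(t_{j-1}))-(t_j^+-t_{j-1}^+),
\]
and define $d_j'$ in the same way from $G'$. Let $\xi_j$ have variance $m(t_j^+-t_{j-1}^+)+q^{-3}$. By Lindley's formula,
\[
\phi_j(d)=\E\max_{0\le i\le j}\sum_{i<l\le j}(d_l+\xi_l).
\]
Since $G$ and $Y$ are continuous, $\phi_j(d)-\psi_G(t)\to0$ as $q\to\infty$, uniformly in $j$ and in $t\in[t_{j-1},t_j]$. The same holds for $G'$.

Fix a large $q$ and put $z=\phi(d)-\phi(d')$. By Lemma~\ref{lem:dual}, on the $j$th slot we have $|u-z_j|\le\eta_0:=C(\log N+p\sqrt N)$. Let $\eta=\eta_0+2\ep$. By \eqref{eq:sign}, $z_j\le a_k+\eta$ if $G_k$ charges slot $j$, and $z_j\ge a_k-\eta$ if $G_k'$ does.

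Suppose that some $\theta\in(0,\max_jz_j)$ satisfies $|\theta-a_k|>\eta$ for all $k$, and let $S=\{j:z_j>\theta\}$. If $a_k<\theta-\eta$, then $G_k$ gives no mass to the slots in $S$. If $a_k>\theta+\eta$, then $G_k'$ gives them all its mass. In either case $D_k$ gives them nonpositive mass. Summing over $k$ yields $\sum_{j\in S}(d_j-d_j')\le0$, which contradicts Lemma~\ref{lem:GS}.

So $(0,\max_jz_j)$ is covered by $K$ intervals of length $2\eta$, and $u\le2K\eta+\eta_0$. Exchanging the profiles completes the proof.
\end{proof}

\section{Strong Approximations for the Equilibrium}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:embed}, $\|w_{\hat G}-\hat w_{\hat G}\|\le\ep:=C\log N$. So both $(G_k)$ and $(\hat G_k)$ are $\ep$-equilibria, with costs $c_k$ and $\hat c_k$ respectively.

Part (a) follows from Proposition~\ref{prop:one}. Part (b) follows from Proposition~\ref{prop:poisson} and \eqref{eq:ak}. For $N\ge N_0$, part (c) follows from Proposition~\ref{prop:delta} and Lemma~\ref{lem:idle}. For $N<N_0$ it follows from $\|u\|\le2\|D\|\le2N_0$ and \eqref{eq:ak}.
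\end{proof}

\begin{remark}\label{rem:concert}
Suppose that $h_k(t)-h_k(s)\ge\gamma(t-s)$ for all $s\le t$ and all $k$, where $\gamma>0$. Then Theorem~\ref{thm:main}(c) holds for every $T$, with $\gamma$ in place of $\beta_0$ in the constant.

Indeed, let $T>N$ and take an $\ep$-equilibrium with $\ep=C\log N$. Let $s$ maximize $s-NG(s)$ over $s\le N$. The maximum is nonnegative, so \eqref{eq:rho} gives $w_G(s)\le C\sqrt N$. Every support point $t\ge s$ then satisfies $\gamma(t-s)\le C\sqrt N+2\ep$. We may therefore reduce $T$ to at most $N+C\sqrt N/\gamma$ and obtain the bound on $\|D\|$. The other bounds follow from $\|u\|\le2\|D\|$ and \eqref{eq:ak}.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $V_{\max}$ be the largest service requirement among the other customers. Whenever some server is idle, the work present is at most $(s-1)V_{\max}$. At all other times after $0$, work is removed at unit rate. So the workload exceeds that of the single server by an amount in $[0,(s-1)V_{\max}]$.

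While a customer waits after time $0$, all servers process earlier work. When that customer's service starts, at most $(s-1)V_{\max}$ of this work remains. Hence the waits in the two systems differ by at most $(s-1)V_{\max}$.

Since $\E V_{\max}\le C\log N$, the profile is an $\ep$-equilibrium of the single-server game with $\ep=Cs\log N$. The proof of Theorem~\ref{thm:main} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GH}]
\emph{Step 1: existence.} Let $\hat G$ be a diffusion equilibrium for $K=1$ and $h_1=0$, with cost $\hat c$. Write $W=W[\cR,\hat G]\ge0$. If $\hat G(s)>0$, then $\bp(W(s)>0)>0$, because $W(s)\ge\cR(\hat G(s))-s$ and $p<m$.

If $\hat G$ is constant on $[s,t]$, then $W(t)=(W(s)-(t-s))^+$. So $\hat w_{\hat G}$ would fall below $\hat c$ on any gap that follows a support point. Hence the support is an interval ending at $T$, and $\hat c>0$.

Let $\tau$ be the quantile function of $\hat G$, which is therefore continuous. The identity $\hat w_{\hat G}(\tau(v))=\hat c$ reads
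\[
\tau(v)=Nv-\hat c+\E\sup_{y\le v}\big(\tau(y)-Ny-\sqrt NX(y)\big)^+ .
\]
Thus $\omega=\hat c/\sqrt N$ and $\ell(v)=(\tau(v)-Nv+\hat c)/\sqrt N$ solve \eqref{eq:GH} with $\beta=(T-N)/\sqrt N$. Every $\beta\in\R$ arises in this way, with $T>0$, for large enough $N$.

\emph{Step 2: uniqueness.} Take two solutions and put $f=\ell-\omega$ and $f'=\ell'-\omega'$. Since $f(1)=f'(1)$, the number $d=\max(f-f')$ is nonnegative. Let it be attained at $v$, and put $\Sigma=\sup_{y\le v}(f'(y)-X(y))$. By \eqref{eq:GH},
\[
\omega\le-f'(v)-d+\E(\Sigma+d)^+=\omega'-\E\min\big(d,(-\Sigma)^+\big).
\]
By symmetry $\omega=\omega'$, so the last expectation vanishes.

Equation \eqref{eq:GH} at $0$ gives $\ell'(0)=0$. Since $p<m$, the process $X$ has full support among continuous paths starting at $0$. Hence $\bp(\Sigma<0)\ge\bp(\|X-\ell'\|<\omega')>0$, and $d=0$. By symmetry $f=f'$.

The diffusion equilibrium is therefore the distribution described in the theorem. The two bounds follow from Theorem~\ref{thm:main}(a) and (c).
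\end{proof}

\section{Commentary and Conclusions}\label{sec:conc}

The RS$(G,p)$ model describes traffic through the behavior of individual customers, but it takes $G$ as given. Theorem~\ref{thm:unique} shows that, in symmetric equilibrium, their preferences determine $G$. In the three settings of Theorem~\ref{thm:main}, the equilibrium costs inherit the logarithmic accuracy of the KMT embedding. Up to that error they depend on the service time distribution only through its first two moments.

Some cases remain open. For several classes and fixed $p>0$, we obtain an unconditional logarithmic bound only under the hypotheses of Theorem~\ref{thm:main}(c) or Remark~\ref{rem:concert}. Outside them, Proposition~\ref{prop:delta} applies whenever $\delta$ can be bounded below. We do not know whether the logarithm can be removed for smooth preferences, or whether the exponential dependence on $K$ in that proposition is necessary. Finally, our proofs need a linear waiting cost and a service time distribution common to all classes, and they do not reach the Halfin--Whitt regime.

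\end{document}
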